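# A tale of two thresholds: forgetting and long-lived memory in a closed-loop model of astrocyte regulation of synaptic release

Claude

*Autonomous unpublished manuscript*

## Abstract

Gliotransmission moves the basal release probability of a synapse from its resting value $U^*$ towards a value $\alpha$, and the effect wears off within minutes. Can it sustain itself when synaptic release in turn drives the astrocyte? We study this question without moment closure in networks of islands, each made of $N$ Tsodyks–Markram synapses receiving prescribed spike trains. Each synapse has its own Poisson stream of equal gliotransmitter events. Their rate is a function, with Hill coefficient at most $n$, of pooled release filtered no faster than vesicles recover. For $U^*,\alpha>0$ the answer is governed by

$$\kappa=\Big|W\Big(\frac{U^*-\alpha}{e\alpha}\Big)\Big|,$$

where $W$ is the Lambert function. If the product of $n\kappa$ around every feedback loop is below 1, the average release of each island forgets the initial state exponentially fast, up to fluctuations that vanish as $N$ grows. This holds for all coupling strengths and all spike trains. If the product exceeds 1 on some loop, then suitable weights, delays, receptor decay rates and periodic inputs store a bit for a time exponential in $N$. For independent stationary inputs, $\kappa$ can be replaced by the smaller number $\sigma=|\sqrt\alpha-\sqrt{U^*}|/(\sqrt\alpha+\sqrt{U^*})$, which is sharp on positive feedback loops. Between the two thresholds there are networks that remember under synchronous input and forget under every such stationary input.

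## Author summary

An astrocyte can change for a short time how much transmitter a synapse releases. It also senses that transmitter, so the change might renew itself and become a memory. We determine, in a stochastic model of this loop, how steep the astrocyte's response must be for this to be possible. The required steepness depends only on the factor by which the astrocyte can change release probability. Synaptic facilitation and depression cannot lower it. Rhythmic, synchronous firing permits memory at a lower steepness than steady firing does.

## Introduction

The amount of transmitter released by a spike depends on the recent activity of the synapse, through facilitation and depression [1, 2]. De Pittà, Volman, Berry and Ben-Jacob [3] added an astrocyte to this description. In their model, gliotransmitter binds presynaptic receptors and shifts the basal release probability, which can switch a synapse between its depressing and facilitating modes.

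Their analysis treats the astrocytic signal as externally imposed, so the switch lasts only while that signal is renewed. Their discussion raises three further questions. What happens when the synapse drives the astrocyte that modulates it? What are the consequences of grouping synapses into "functional synaptic islands"? Can such modulation lead to persistent changes of synaptic strength?

Closed loops have been studied as mechanisms of gating [4], of optimizing transmission [5] and of filtering [6]. Closest to the present work, release-increasing gliotransmission was found to make synaptic release bistable and to support working memory [7, 8]. Astrocytes have also been shown in models to affect the duration of working memory [9] and the stability of recurrent circuits [10]. These studies use simulations or mean-field reductions of particular models. They show that memory can occur. To our knowledge, no condition is known that decides when it can occur, allowing for all inputs.

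There are two obstacles. The moment equations of a synapse with both facilitation and depression do not close, even for Poisson input [11]. Moreover, release is not monotone in the history of release probability, because releasing more now leaves less for later.

We overcome both by working with the depleted fraction of the vesicle pool. A slow astrocyte sees a positively weighted history of this fraction. We prove a sharp bound on its sensitivity to the rate of gliotransmission, valid for every spike train. This yields a criterion for memory on every wiring diagram, apart from the borderline case.

The general method has precedents. Products of logarithmic gains are a classical test for biochemical switches [12]. Order preservation and small-gain arguments are standard for feedback systems [13], as is contraction in logarithmic metrics [14, 15]. Our constant $\sigma$ is Birkhoff's contraction coefficient [14], and $n\sigma>1$ is the familiar condition for a leaky Hill function to allow bistability. What is new here is the gain bound for the spike-driven stochastic synapse, the threshold $\kappa$ for arbitrary inputs, and the proof that both thresholds govern the full stochastic network.

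## Methods

### The road map of the closed loop

There are finitely many islands, each with $N$ synapses and one astrocytic compartment. The compartment integrates the release of some of the islands, possibly including its own. It then sets the rate of gliotransmitter release events (GREs) at the synapses of its island.

A directed graph $\mathcal G$ has an edge $l\to k$ when compartment $k$ may sense island $l$. A *loop* is a simple directed cycle. A self-edge is a loop, and represents the homosynaptic case.

### Modeling of the synapse and of its receptors

We follow [3]. A synapse has variables $u,x,\Gamma\in[0,1]$, and its basal release probability is

$$U=(1-\Gamma)U^*+\alpha\Gamma. \tag{1}$$

Between events,

$$\dot u=-\Omega_f u,\qquad \dot x=\Omega_d(1-x),\qquad \dot\Gamma=-\Omega_G\Gamma. \tag{2}$$

At a spike, with $U$ evaluated just before it,

$$u^+=u^-+U(1-u^-),\qquad RR=u^+x^-,\qquad x^+=x^--RR, \tag{3}$$

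where $RR$ is the amount released. At a GRE,

$$\Gamma^+=\Gamma^-+\eta(1-\Gamma^-). \tag{4}$$

Equation (4) is the description by brief events of equal size in Appendix B of [3]. The events need not be small.

The constants may differ between islands. All rates are positive, $0<\eta<1$, and $0<U^*,\alpha\le1$. An island is *release-increasing* if $\alpha>U^*$ and *release-decreasing* if $\alpha<U^*$.

Spike trains are locally finite subsets of $\mathbb R$. They may be random, provided they are independent of each other and of the noise generating GREs. Arbitrary fixed trains are allowed, so correlated trains are covered by conditioning.

Write $y=1-x$ for the depleted fraction, and $Y_k$ for its average over island $k$. Let $R_k(dt)$ be the measure with mass $RR/N$ at each spike of each synapse in that island. Then

$$dY_k=-\Omega_{d,k}Y_k\,dt+R_k(dt). \tag{5}$$

Thus $Y_k$ measures the recent release of the island.

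### Modeling of the astrocyte

For $t\ge0$, compartment $k$ carries a signal $I_k$, such as its IP$_3$ level, which sets a GRE rate $f_k$:

$$I_k(t)=b_k(t)+h_k(t)+\sum_{l\to k}\int_{(0,t]}K_{kl}(t-s)\,R_l(ds),\qquad f_k(t)=F_k(I_k(t)). \tag{6}$$

The exogenous drive is deterministic, with $0<b_-\le b_k(t)\le b_+$. The term $h_k$ is the trace of earlier activity, with $0\le h_k(t)\le C_0e^{-c_0t}$ for fixed $C_0,c_0>0$. An *initial state* consists of the $h_k$ and all synaptic variables at time 0. It may be random.

Each synapse has its own independent unit-intensity Poisson process on $\mathbb R\times(0,\infty)$. A point $(t,z)$ produces a GRE when $z\le f_k(t)$. This is the usual Poisson embedding [16].

We make two assumptions.

**Slow integration.** Each $K_{kl}$ is nonnegative, right-continuous and bounded by a decaying exponential, and $e^{\Omega_{d,l}t}K_{kl}(t)$ is nondecreasing. Equivalently,

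$$K_{kl}(t)=\int_{[0,t]}e^{-\Omega_{d,l}(t-a)}L_{kl}(da) \tag{7}$$

for a nonnegative measure $L_{kl}$ with a finite exponential moment. Examples are $we^{-\Omega_It}$ with $0<\Omega_I\le\Omega_{d,l}$, its delayed versions, and its convolutions with nonnegative exponentially decaying filters. For the range of $\Omega_d$ in [3], an integration time of two seconds is slow enough.

**Cooperativity at most $n_k$.** The function $F_k$ is positive and, with $n_k>0$,

$$|\log F_k(I)-\log F_k(I')|\le n_k|\log I-\log I'|. \tag{8}$$

This includes $I^{n_k}$ and Hill functions with coefficient $n_k$, with or without a baseline.

An input is *steady* if every spike train is stationary and every $b_k$ is constant.

### Forgetting and remembering

A network **forgets** under a class of inputs if there are $C,c>0$ with the following property. For every $N$ and every input in the class, there are deterministic functions $\bar f_k,\bar Y_k$ such that, for every initial state, $0<\varepsilon<1$ and $T\ge1$,

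$$|f_k(t)-\bar f_k(t)|+|Y_k(t)-\bar Y_k(t)|\le C(e^{-ct}+\varepsilon)\quad\text{for all }k\text{ and }0\le t\le T \tag{9}$$

with probability at least $1-CT\varepsilon^{-1}e^{-cN\varepsilon^2}$.

A *cue* imposes deterministic GRE rates at negative times, after which the loop is closed. A network **remembers** under an input if there are two cues, an island $k$, equally spaced readout times $t_i\ge0$, signs $s_i$, and constants $y_0,\Delta,c>0$ with the following property. For large $N$, with probability at least $1-e^{-cN}$,

$$s_i\,(Y_k(t_i)-y_0)\ge\Delta\quad\text{for all }t_i\le e^{cN} \tag{10}$$

after the first cue, and the same holds with $-s_i$ after the second. A single late reading then identifies the cue.

## Results

The proofs are given in Text S1.

### Short-term plasticity cannot amplify the astrocytic signal

For each island define

$$\kappa=\Big|W\Big(\frac{U^*-\alpha}{e\alpha}\Big)\Big|,\qquad \sigma=\frac{|\sqrt\alpha-\sqrt{U^*}|}{\sqrt\alpha+\sqrt{U^*}}, \tag{11}$$

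where $W(z)$ is the solution $w>-1$ of $we^w=z$. Both vanish when $\alpha=U^*$. Otherwise $0<\sigma<\kappa$.

First open the loop. Let $m[g](t)$ be the expected depleted fraction of a synapse whose GREs have occurred since the remote past at a bounded, positive, deterministic rate $g(t)$.

**Theorem 1.** *Suppose $e^{-\delta}g\le g'\le e^\delta g$ at all times. Then, for every spike train and every $t$,*

$$e^{-\kappa\delta}\,m[g](t)\le m[g'](t)\le e^{\kappa\delta}\,m[g](t).$$

*If $g$ is constant, $\kappa$ may be replaced by $\sigma$.*

The numbers $\kappa$ and $\sigma$ are the largest logarithmic gains of the mean of $U$ itself, for pulsed and for constant gliotransmission. Facilitation, depression and their correlations with receptor noise never push the gain of the depleted fraction beyond them.

### A sharp threshold separates forgetting from memory

**Theorem 2.** *Fix $\mathcal G$ and the constants $U_k^*,\alpha_k,n_k$.*

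*(a) If $\prod n_k\kappa_k<1$ on every loop, then every network on $\mathcal G$ satisfying the assumptions of the Methods forgets under the class of all inputs.*

*(b) If $\prod n_k\kappa_k>1$ on some loop, then some such network remembers under a deterministic periodic input.*

*In (b), the constants $\Omega_d,\Omega_f,\eta$ can be prescribed, $\Omega_G$ is taken sufficiently small, $F_k(I)=I^{n_k}$, and the kernels are delayed exponentials. For identical islands with $n\kappa>1$, no delay is needed on a sufficiently long ring.*

Part (a) does not assume weak coupling. No increase of the weights produces memory when its condition holds. For a single homosynaptic island, the critical cooperativity is $1/\kappa$.

### Steady input has a higher threshold

Call a loop *positive* if it contains an even number of release-decreasing islands.

**Theorem 3.** *In the same setting:*

*(a) If $\prod n_k\sigma_k<1$ on every loop, then every network on $\mathcal G$ forgets under steady inputs, with $\bar f_k$ and $\bar Y_k$ constant in time.*

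*(b) If $\prod n_k\sigma_k>1$ on some positive loop, then some network on $\mathcal G$ remembers under independent stationary Poisson trains. Here $\Omega_d,\Omega_f,\Omega_G,\eta$ can all be prescribed, and the kernels are exponentials without delay.*

### Synchrony can sustain a memory that steady input cannot

**Corollary.** *For identical islands with $1/\kappa<n<1/\sigma$ and sufficiently small $\Omega_G$, there is a ring without delays that remembers under a periodic input and forgets under every steady input.*

In that periodic input, the synapses of an island fire together. Giving each train an independent uniform phase makes the input steady. This destroys the memory without changing any firing rate or interspike interval.

Some values of the two critical cooperativities follow.

| $\alpha/U^*$ | Any input, $1/\kappa$ | Steady input, $1/\sigma$ |
|---|---|---|
| $1/0.15$ (facilitating synapse of [3]) | 1.88 | 2.26 |
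| 2 | 4.31 | 5.83 |
| 1/2 | 3.59 | 5.83 |
| 1/10 | 0.91 | 1.92 |

The steady threshold is symmetric in $U^*$ and $\alpha$, but the general threshold is not. A release-increasing island always has $\kappa<1$, so networks of such islands need cooperativity above 1 to remember. A release-decreasing island has $\kappa>1$ exactly when $U^*/\alpha>1+e^2\approx8.39$. Beyond this depth of inhibition, a ring of linear astrocytes can store a bit.

## Discussion

The condition $\alpha=U^*$ was identified in [3] as the case in which gliotransmission has no visible effect. The same two parameters determine how much cooperativity is needed to make the effect last. For example, if gliotransmission can at most double release probability and never lowers it, memory in this model requires a cooperativity above 4.3 somewhere in the network.

The results also limit what steady-state analysis can exclude. A network can have a unique response to every steady input and still hold a memory under rhythmic input.

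Several restrictions should be kept in mind.

- The spike trains do not respond to the release, so memory produced by recurrent neuronal firing lies outside the theorems.
- GREs are conditionally independent across synapses. Cell-wide calcium spikes, intrinsic calcium bistability and depletion of gliotransmitter are not included.
- Sharpness means that some network with the given constants remembers. Our construction attaining $1/\kappa$ needs a round trip much longer than $1/\Omega_G$, through either a long ring or a delay. We do not determine the threshold for short loops without delay under arbitrary input.
- We do not treat loop products equal to 1, or steady input when only negative loops exceed the steady threshold.

The proofs use only equations (1)–(8). They therefore apply to any other slow modulator of presynaptic release that obeys the same description.

# SUPPLEMENTARY TEXT S1

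Section I proves Theorem 1. Section II proves the forgetting statements, and Section III constructs the memories. We use two standard facts.

- If the ratio of two probability densities, or mass functions, on the line is nondecreasing, then the first gives at least as large a mean to every bounded nondecreasing function [17].
- An average of $N$ independent variables in $[0,B]$ differs from its mean by more than $\varepsilon$ with probability at most $2e^{-2N\varepsilon^2/B^2}$ [18].

## I. The open loop

### 1. Order and loss of initial conditions

Put $v=1-u$. At a spike, (3) reads

$$v^+=(1-U)v^-,\qquad x^+=v^+x^-. \tag{S1}$$

Over a spike-free interval of length $a$,

$$v\mapsto1-e^{-\Omega_fa}+e^{-\Omega_fa}v,\qquad x\mapsto1-e^{-\Omega_da}+e^{-\Omega_da}x. \tag{S2}$$

**Lemma 1.** *Let two copies of a synapse receive the same spikes after time $s$.*

*(i) Suppose they start in the same state and the GREs of the first include those of the second. Then $\Gamma\ge\Gamma'$. Moreover $y\ge y'$ if $\alpha\ge U^*$, and $y\le y'$ if $\alpha\le U^*$.*

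*(ii) For arbitrary starting states, let $\tau_i$ be the GREs received by only one copy. With $U_{\min}=\min(U^*,\alpha)$ and $0<c\le\min(\Omega_d,\Omega_f,\Omega_G)$,*

$$|y(t)-y'(t)|\le U_{\min}^{-2}D(t),\qquad D(t)=e^{-c(t-s)}+\sum_{s<\tau_i\le t}e^{-c(t-\tau_i)}.$$

*Proof.* The decay of $\Gamma$ and the jump (4) are increasing maps, and a jump never lowers $\Gamma$. The maps (S1) and (S2) are nondecreasing in $v,x$ and nonincreasing in $U$. This gives (i).

For (ii), let $\Delta$ denote differences between the copies. A common GRE contracts $\Delta\Gamma$, so $|\Delta U|\le|\Delta\Gamma|\le D$. At a spike,

$$|\Delta v^+|\le(1-U_{\min})|\Delta v^-|+D,\qquad |\Delta x^+|\le(1-U_{\min})|\Delta x^-|+|\Delta v^+|.$$

Between spikes, both differences decay at rate at least $c$. Hence the bounds $|\Delta v|\le D/U_{\min}$ and $|\Delta x|\le D/U_{\min}^2$, which hold at time $s$, are preserved. ∎

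For a deterministic rate $g$, part (ii) shows that the solution started at time $s$ converges as $s\to-\infty$, whatever its starting state. Call the limit $y^g$, so that $m[g]=\mathbb E y^g$. In the Poisson embedding, unshared GREs for rates $g,g'$ have rate $|g-g'|$. Therefore

$$|m[g](t)-m[g'](t)|\le U_{\min}^{-2}\int_{-\infty}^te^{-c(t-s)}|g(s)-g'(s)|\,ds. \tag{S3}$$

### 2. A positive expansion of the depleted fraction

**Lemma 2.** *Start with $u=0$, $x=1$, and let $U_1,U_2,\dots$ be the values of $U$ at the spikes up to time $t$. Then $y(t)$ is a finite linear combination of terms*

$$U_iA,\qquad A=\prod_{j\ge i}(1-U_j)^{p_j},\quad p_j\in\{0,1,2,\dots\}. \tag{S4}$$

*The coefficients are nonnegative and do not depend on the $U_j$.*

*Proof.* Put $q_i=1-U_i$. Convex combinations of monomials in the $q_i$ form a class closed under products and convex combinations. By (S1) and (S2), $v$ and $x$ belong to this class. It remains to apply the telescoping identity

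$$1-\prod_iq_i^{p_i}=\sum_i\sum_{h=0}^{p_i-1}U_i\,q_i^h\prod_{j>i}q_j^{p_j}.\qquad∎$$

### 3. The gain of the receptors

Suppose $\Gamma$ starts from 0, or from the remote past. Let $\nu_a$ count the GREs in $(t-a,t)$. Then

$$1-\Gamma(t-)=\int_0^\infty\Omega_Ge^{-\Omega_Ga}(1-\eta)^{\nu_a}\,da, \tag{S5}$$

because the right side relaxes to 1 at rate $\Omega_G$ and is multiplied by $1-\eta$ at each GRE. Taking expectations gives

$$\mathbb EU(t)=\int_0^\infty\Omega_Ge^{-\Omega_Ga}\,\Phi\Big(\eta\int_{t-a}^tg\Big)da,\qquad \Phi(z)=\alpha+(U^*-\alpha)e^{-z}. \tag{S6}$$

For a rate $g$ constant on $\mathbb R$, this equals $\Psi(\eta g/\Omega_G)$, where

$$\Psi(z)=\int_0^\infty e^{-a}\Phi(za)\,da=\frac{U^*+\alpha z}{1+z}.$$

Suppose $\beta=U^*/\alpha-1\ne0$. The logarithmic slope $z\Phi'/\Phi=-\beta z/(e^z+\beta)$ vanishes at 0 and at infinity. Its only positive critical point solves $(z-1)e^z=\beta$, so $z=1+W(\beta/e)$, and its value there is $-W(\beta/e)$. Likewise,

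$$\frac{z\Psi'}{\Psi}=\frac{(\alpha-U^*)z}{(1+z)(U^*+\alpha z)}$$

is extremal at $z=\sqrt{U^*/\alpha}$. Hence

$$\max_{z>0}|z\Phi'/\Phi|=\kappa,\qquad \max_{z>0}|z\Psi'/\Psi|=\sigma. \tag{S7}$$

The logarithmic slope of $\Psi$ is an average of that of $\Phi$ against a positive density. Thus $\sigma<\kappa$.

### 4. Stationary receptor occupancy

**Lemma 3.** *Under a constant rate $g$, the stationary $\Gamma$ has a positive continuous density $p_g$ on $(0,1)$. If $\tilde g>g$, then $p_{\tilde g}/p_g$ is nondecreasing.*

*Proof.* Put $\theta=g/\Omega_G$. Looking back to the last GRE gives $\Gamma=VZ$ with $V,Z$ independent. Here $\mathbb P(V\le v)=v^\theta$, and $Z=\eta+(1-\eta)\Gamma'$ with $\Gamma'$ distributed as $\Gamma$. Consequently

$$p(\gamma)=\theta\gamma^{\theta-1}\mathbb E[Z^{-\theta};Z>\gamma],\qquad \mathbb P(\Gamma\le\gamma)=\mathbb P(Z\le\gamma)+\gamma p(\gamma)/\theta.$$

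Since $Z$ has no atoms and its support reaches 1, $p$ is continuous and positive. With $\gamma_-=\max\{0,(\gamma-\eta)/(1-\eta)\}$, the second identity becomes

$$\gamma p(\gamma)=\theta\int_{\gamma_-}^\gamma p. \tag{S8}$$

Let $\Lambda=p_{\tilde g}/p_g$. On $(0,\eta]$ it is a positive multiple of $\gamma^{\tilde\theta-\theta}$, so it increases there and extends continuously by $\Lambda(0)=0$.

Let $M(\gamma)$ be the mean of $\Lambda$ on $[\gamma_-,\gamma]$ with weight $p=p_g$. By (S8), $\Lambda=(\tilde\theta/\theta)M>M$. For $\gamma>\eta$,

$$M'(\gamma)\int_{\gamma_-}^\gamma p=p(\gamma)\big(\Lambda(\gamma)-M(\gamma)\big)+\frac{p(\gamma_-)}{1-\eta}\big(M(\gamma)-\Lambda(\gamma_-)\big). \tag{S9}$$

Suppose the largest interval $[0,\gamma_0]$ on which $\Lambda$ is nondecreasing has $\gamma_0<1$. On the averaging window of $\gamma_0$, $\Lambda$ is not constant, since $\Lambda(\gamma_0)>M(\gamma_0)$. Hence $M(\gamma)>\Lambda(\gamma_-)$ at $\gamma_0$, and by continuity just to its right. Both terms in (S9) are positive there. So $\Lambda$ keeps increasing past $\gamma_0$, a contradiction. ∎

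### 5. Proof of Theorem 1

The case $\alpha=U^*$ is trivial. Suppose $\alpha>U^*$. By Lemma 1(i), it suffices to prove $m[\lambda g]\le\lambda^\kappa m[g]$ for $\lambda>1$, and the same with $\sigma$ for constant $g$.

Condition on the spike train and start from $u=0$, $x=1$ at a finite time $s$. We let $s\to-\infty$ at the end. By Lemma 2, it suffices to prove the inequality for each $\mathbb E[U_iA]$. Adding a GRE can only decrease $A$.

*General rate.* Start from $\Gamma=0$. By (S5), $U_i$ is a fixed mixture, over windows ending at spike $i$, of

$$\varphi(\nu)=\alpha+(U^*-\alpha)(1-\eta)^\nu>0,$$

where $\nu$ counts the GREs in the window. Fix a window, and let $\nu'$ count the other GREs in $(s,t]$.

At rate $\lambda g$, these counts are independent Poisson variables with means of the form $\lambda\mu$ and $\lambda\mu'$. Given the counts, the event times are independent, with laws that do not depend on $\lambda$. Therefore $\hat A(\nu,\nu')=\mathbb E[A\mid\nu,\nu']$ does not depend on $\lambda$, and it is nonincreasing in both arguments. Now

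$$\mathbb E_{\lambda g}[\varphi(\nu)A]=\Phi(\eta\lambda\mu)\sum_{\nu,\nu'}Q_\lambda(\nu,\nu')\hat A(\nu,\nu'),$$

where $Q_\lambda$ is the probability law

$$Q_\lambda(\nu,\nu')\propto\varphi(\nu)\frac{(\lambda\mu)^\nu}{\nu!}\,\frac{(\lambda\mu')^{\nu'}}{\nu'!}.$$

This is a product law, and both factors increase with $\lambda$ in likelihood ratio. The sum is therefore nonincreasing in $\lambda$. By (S7), $\Phi(\eta\lambda\mu)\le\lambda^\kappa\Phi(\eta\mu)$. Integrating over windows gives the claim.

*Constant rate.* Start $\Gamma$ in its stationary law. The factor $A$ in (S4) involves only spike $i$ and later spikes. Let $\hat A_g(\gamma)$ be its mean when $\Gamma=\gamma$ at spike $i$. By the Markov property and monotone coupling, this is nonincreasing in $\gamma$ and in $g$. Moreover,

$$\mathbb E_g[U_iA]=\Psi(\eta g/\Omega_G)\int\hat A_g\,dQ_g,\qquad Q_g(d\gamma)\propto U(\gamma)p_g(\gamma)\,d\gamma.$$

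By Lemma 3, the probability law $Q_g$ increases with $g$ in likelihood ratio. The integral is therefore nonincreasing in $g$. Now (S7) gives the factor $\lambda^\sigma$.

If $\alpha<U^*$, adding a GRE can only increase $A$, so the sum and the integral above are nondecreasing. The bounds $\Phi(\lambda z)\ge\lambda^{-\kappa}\Phi(z)$ and $\Psi(\lambda z)\ge\lambda^{-\sigma}\Psi(z)$ give the required lower bounds on $m[\lambda g]$. The upper bound $m[\lambda g]\le m[g]$ is Lemma 1(i). ∎

## II. Forgetting: proof of Theorems 2(a) and 3(a)

Write $\chi_k=\kappa_k$ in the general case and $\chi_k=\sigma_k$ in the steady case. Let $Y_k^g$ be the island average of $y^g$, and put $m_k[g]=\mathbb EY_k^g$. Theorem 1 and (S3) also hold for these averages. Constants below do not depend on $N$, the input, the initial state or $\varepsilon$.

### 1. Concentration

**Lemma 4.** *For a deterministic rate $g$, an interval of length $T\ge1$ and $0<\varepsilon<1$,*

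$$\mathbb P\big(\sup|Y_k^g-m_k[g]|>\varepsilon\big)\le CT\varepsilon^{-1}e^{-cN\varepsilon^2}.$$

*Proof.* On $[s,s+1]$, the process $Z(t)=e^{\Omega_d(t-s)}Y_k^g(t)$ is an average of $N$ independent, nondecreasing, right-continuous processes bounded by $e^{\Omega_d}$. Partition the interval by at most $C/\varepsilon$ points $r_i$ such that $\mathbb EZ(r_{i+1}-)-\mathbb EZ(r_i)\le\varepsilon/2$. Apply Hoeffding's inequality with tolerance $\varepsilon/2$ to each $Z(r_i)$ and $Z(r_i-)$. Monotonicity controls the intermediate times. Finally, sum over unit intervals. ∎

### 2. The reference response

Equations (5)–(7) and Fubini's theorem give

$$I_k(t)=b_k(t)+\tilde h_k(t)+\sum_{l\to k}\int_{[0,t]}Y_l(t-a)L_{kl}(da), \tag{S10}$$

where $\tilde h_k=h_k-\sum_lK_{kl}Y_l(0)$. Fix $c>0$ small enough that Lemma 1 applies, $|\tilde h_k(t)|\le Ce^{-ct}$, and $\int e^{ca}L_{kl}(da)<\infty$.

We always have $b_-\le I_k\le b_++C_0+\sum_lL_{kl}([0,\infty))$. Choose $[f_-,f_+]\subset(0,\infty)$ containing the images of these intervals under the $F_k$.

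Choose $0<\rho<1$ such that every loop of length $\ell$ has $\prod n_k\chi_k\le\rho^\ell$. Give the edge $l\to k$ the weight $n_k\chi_l/\rho$. Let $\omega_k$ be the largest product of weights along a walk ending at $k$, counting the empty walk as 1. This is finite, because erasing a loop cannot lower the product. Thus

$$\omega_k\ge1,\qquad n_k\chi_l\omega_l\le\rho\,\omega_k\quad\text{whenever }l\to k. \tag{S11}$$

Extend $b_k$ to negative times by $b_k(0)$. On families of measurable functions $f_k:\mathbb R\to[f_-,f_+]$, define

$$(\mathcal Tf)_k(t)=F_k\Big(b_k(t)+\sum_{l\to k}\int_{[0,\infty)}m_l[f_l](t-a)L_{kl}(da)\Big).$$

In the steady case, restrict $\mathcal T$ to constant functions, which it preserves. By Theorem 1, (8) and (S11), $\mathcal T$ contracts the complete metric

$$\max_k\sup_t\ \omega_k^{-1}\big|\log\big(f_k(t)/f_k'(t)\big)\big|$$

by the factor $\rho$. Let $\bar f$ be its fixed point. Put $\bar Y_k=m_k[\bar f_k]$, and let $\bar I_k$ be the corresponding argument of $F_k$.

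### 3. A shrinking envelope

Put $\delta(t)=A_0e^{-c't}+B_0\varepsilon$ for $t\in\mathbb R$. The constants $A_0,B_0$ and $0<c'\le c/2$ are chosen below. Let $g_k^\pm$ be $\bar f_ke^{\pm\omega_k\delta}$, truncated to $[f_-,f_+]$.

Fix $t\ge0$ and $H>0$. Define $\tilde g_l^\pm$ in the same way, with $\delta(s)$ replaced by $\min\{\delta(s),\delta(t-H)\}$. By Theorem 1, $m_l[\tilde g_l^\pm]$ is within a factor $e^{\chi_l\omega_l\delta(t-H)}$ of $\bar Y_l$.

The rates $g_l^\pm(s)$ and $\tilde g_l^\pm(s)$ agree for $s\ge t-H$. At earlier times they differ by at most $f_+\omega_lA_0e^{-c's}$. So (S3) gives

$$\int\big|m_l[g_l^\pm]-m_l[\tilde g_l^\pm]\big|(t-a)\,L_{kl}(da)\le CA_0\int_{-\infty}^{t-H}e^{-c(t-s)-c's}ds\le C'A_0e^{-c't}e^{-cH/2}. \tag{S12}$$

Work on the event that every $Y_l^{g^\pm}$ is within $\varepsilon$ of its mean on $[0,T]$. By Lemma 4, this event has the probability required in (9). We claim that $g^-\le f\le g^+$ on $[0,T]$.

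Let $s_0=0$, and let $s_1<s_2<\cdots$ be the positive spike times of the whole network, followed by $\infty$ if there are finitely many. Assume the claim on $[0,s_i)$, which is vacuous for $i=0$. Let $t<s_{i+1}$ and $t\le T$.

Up to time $t$, the depleted fractions depend only on the initial state and the GREs before $s_i$. By Lemma 1(i), each lies between the values obtained from the same initial state with rates $g^-$ and $g^+$. By Lemma 1(ii), those values at time $r$ are within $Ce^{-cr}$ of $y^{g^-}(r)$ and $y^{g^+}(r)$.

Combining this with (S10)–(S12) gives

$$e^{-X}\bar I_k(t)-E\le I_k(t)\le e^X\bar I_k(t)+E,$$

where

$$X=\rho\,\omega_k\delta(t-H)/n_k,\qquad E=C\big(e^{-ct}+\varepsilon+A_0e^{-c't}e^{-cH/2}\big).$$

The part of $L_{kl}$ beyond $t$ is included in the term $e^{-ct}$. Since $I_k,\bar I_k\ge b_-$, we obtain $|\log(I_k/\bar I_k)|\le X+E/b_-$. By (8),

$$\Big|\log\frac{f_k(t)}{\bar f_k(t)}\Big|\le\rho\,\omega_k\delta(t-H)+C_1\big(e^{-ct}+\varepsilon+A_0e^{-c't}e^{-cH/2}\big), \tag{S13}$$

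where $C_1$ does not depend on $A_0,B_0,H,c'$.

Choose $H$ so that $C_1e^{-cH/2}\le(1-\rho)/3$. Next choose $c'$ so that $\rho e^{c'H}\le\rho+(1-\rho)/3$. Set $A_0=3C_1/(1-\rho)$ and $B_0=C_1/(1-\rho)$. The right side of (S13) is then at most $\omega_k\delta(t)$, which completes the induction.

It follows that $|f_k-\bar f_k|\le f_+\omega_k\delta$. Also, (S3) gives $|m_k[g_k^\pm]-\bar Y_k|\le C\delta$. The comparison above then bounds $|Y_k-\bar Y_k|$ by $C(e^{-c't}+\varepsilon)$. This proves (9). ∎

## III. Remembering: proof of Theorems 2(b) and 3(b)

Label the given loop $1\to\cdots\to\ell\to1$, with indices modulo $\ell$. Set all other kernels to zero and ignore the other islands. Take $F_k(I)=I^{n_k}$, a constant drive $b>0$, and any $0<\Omega_I\le\min_k\Omega_{d,k}$. Write $K_k,L_k$ for the kernel and measure on the edge $k-1\to k$.

### 1. Trapping between two rates

**Lemma 5.** *Let $J_k^-\le J_k^+$ be deterministic functions on $\mathbb R$, bounded above and away from zero, and put $g_k^\pm=F_k(J_k^\pm)$. Suppose that for all $N,k,t$ and both choices $g=g_{k-1}^\pm$,*

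$$J_k^-(t)+\frac b2\le b+\int m_{k-1}[g](t-a)L_k(da)\le J_k^+(t)-\frac b2. \tag{S14}$$

*Apply the cue $g^+$. For each $\varepsilon>0$ there is $c>0$ such that, for large $N$, the following has probability at least $1-e^{-cN}$. For all $k$ and $0\le t\le e^{cN}$, $Y_k(t)$ is within $\varepsilon$ of the interval between $m_k[g_k^-](t)$ and $m_k[g_k^+](t)$.*

*Proof.* After a cue, $h_k$ is the contribution of release at times up to 0. Hence

$$I_k(t)=b+\int_{[0,\infty)}Y_{k-1}(t-a)L_k(da).$$

Choose $H$ with $L_k((H,\infty))\le b/4$, and reduce $\varepsilon$ so that $\varepsilon L_k([0,\infty))\le b/4$. For small $c$, Lemma 4 puts all $Y_k^{g^\pm}$ within $\varepsilon$ of their means on $[-H,e^{cN}]$, with the stated probability.

Use the same induction over spike times as before. If the rates have stayed between $g^-$ and $g^+$, Lemma 1(i) places each $Y_k$ between $Y_k^{g^-}$ and $Y_k^{g^+}$ until the next spike. Then (S14) gives $J_k^-\le I_k\le J_k^+$ on that interval. Since $F_k$ is increasing, the rates remain between $g^-$ and $g^+$. ∎

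By (5) and (7), the integral in (S14) equals the convolution of $K_k$ with the mean open-loop release of island $k-1$. It therefore remains to estimate that release.

### 2. High and low release

Use $(\Theta_k,\chi_k)=(\Phi_k,\kappa_k)$ for Theorem 2 and $(\Psi_k,\sigma_k)$ for Theorem 3. Let $z_k$ attain the corresponding maximum in (S7). Define

$$r_k=\Theta_k(z_k)\in(0,1),\qquad \psi_k(r)=\Theta_k\big(z_k(r/r_{k-1})^{n_k}\big),\qquad e_k=\operatorname{sign}(\alpha_k-U_k^*).$$

The map $\psi_k$ is monotone and sends $r_{k-1}$ to $r_k$. Its logarithmic slope there is $e_kn_k\chi_k$.

Put $\Pi=\prod n_k\chi_k>1$. The recursion $a_k=a_{k-1}n_k\chi_k\Pi^{-1/\ell}$ defines positive numbers consistently around the loop, and $n_k\chi_ka_{k-1}>a_k$. For small $\zeta>0$, set

$$B_k^+=[r_ke^{\zeta a_k},1],\qquad B_k^-=[0,r_ke^{-\zeta a_k}].$$

By the slope inequality and monotonicity, there is $\xi>0$ such that, for either sign $s$,

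$$r\in B_{k-1}^s,\quad r'\in[0,1],\quad|r'-\psi_k(r)|\le\xi\quad\Longrightarrow\quad r'\in B_k^{e_ks}. \tag{S15}$$

Reduce $\xi$ so that both $B_k^\pm$ are at distance at least $\xi$ from $r_k$.

We will also use the following consequence of (3):

$$|RR-U|\le u^-+y^-. \tag{S16}$$

### 3. Steady input

Give the synapses independent Poisson trains of rate $f_{in}$. Define $w_k$ and $K_k$ by

$$\eta_k(w_kr_{k-1})^{n_k}/\Omega_{G,k}=z_k,\qquad K_k(t)=\frac{w_k\Omega_I}{f_{in}}e^{-\Omega_It}.$$

Because the loop is positive, $s_k=e_ks_{k-1}$ has two opposite solutions in signs. For either one, write $B_k^{s_k}=[q_k^-,q_k^+]$ and set

$$J_k^\pm=b\pm b/2+w_kq_{k-1}^\pm.$$

Each spike raises $u$ and $y$ by at most 1. So the mean of $u^-+y^-$ at a Poisson spike is at most $f_{in}/\Omega_f+f_{in}/\Omega_d$. By (S6) and (S16), the mean release per spike at rate $g_k^\pm$ tends to $\psi_k(q_{k-1}^\pm)$ as $b,f_{in}\to0$.

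For small $b$ and $f_{in}$, (S15) therefore places this mean in $[q_k^-,q_k^+]$. This is exactly (S14).

The mean depleted fraction equals $f_{in}/\Omega_{d,k}$ times the mean release per spike. By Lemma 5, the two sign patterns hold $Y_k$ on opposite sides of $f_{in}r_k/\Omega_{d,k}$, with a fixed gap, for a time $e^{cN}$. This proves Theorem 3(b). ∎

### 4. Periodic input

Let $d\ge0$ be a delay and $P>0$ a waiting time. Put $t_i=i(d+P)$ for $i\in\mathbb Z$. All synapses of island $k$ spike at the times $t_i$ with $i\equiv k\pmod\ell$, so their period is $T_0=\ell(d+P)$. Define

$$\frac{\eta_k(w_kr_{k-1})^{n_k}}{n_k\Omega_I}=z_k,\qquad K_k(t)=w_ke^{-\Omega_I(t-d)}\mathbf 1_{t\ge d}.$$

The recursion $s_i=e_is_{i-1}$ has two opposite solutions on $\mathbb Z$. On a negative loop, the signs reverse after each round trip. For either solution, write $B_i^{s_i}=[q_i^-,q_i^+]$ and set

$$J_k^\pm(t)=b\pm\frac b2+\sum_{i\equiv k-1}q_i^\pm K_k(t-t_i).$$

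We show that the mean release of island $k\equiv i$ at time $t_i$, under rate $g_k^\pm$, can be made to lie within $\xi$ of $\psi_k(q_{i-1}^\pm)$.

First put $b=0$. The latest pulse of $J_k^\pm$ before $t_i$ begins at $t_i-P$. On $[t_i-P,t_i)$,

$$J_k^\pm(t)=w_k\tilde q\,e^{-\Omega_I(t-t_i+P)},\qquad|\tilde q-q_{i-1}^\pm|\le(e^{\Omega_IP}-1)^{-1}.$$

On $[t_i-T_0,t_i-P)$, every pulse is at least $P$ old. That interval contributes $O(e^{-n_k\Omega_IP})$ to the integral of $g_k^\pm$. Hence, as $P\to\infty$,

$$\Phi_k\Big(\eta_k\int_{t_i-a}^{t_i}g_k^\pm\Big)\longrightarrow\Phi_k\Big(\frac{\eta_k(w_kq_{i-1}^\pm)^{n_k}}{n_k\Omega_I}\Big)=\psi_k(q_{i-1}^\pm), \tag{S17}$$

uniformly in $i$, in $T_0\ge P$ and in $a\in[P,T_0]$.

Choose the parameters in the following order, for all islands of the loop.

1. Take $P$ so large that the error in (S17) is at most $\xi/4$.
2. Take $\Omega_G$ so small that $1-e^{-\Omega_GP}\le\xi/4$.
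3. Increase $d$ until $e^{-\Omega_GT_0}+e^{-\Omega_fT_0}+e^{-\Omega_dT_0}\le\xi/4$.
4. Take $b>0$ so small that the left side of (S17) changes by at most $\xi/4$.

In (S6), the windows with $a\notin[P,T_0]$ have total weight $1-e^{-\Omega_GP}+e^{-\Omega_GT_0}$. In (S16), $u^-\le e^{-\Omega_fT_0}$ and $y^-\le e^{-\Omega_dT_0}$. The total error in the mean release is therefore at most $\xi$. By (S15), the mean release lies in $[q_i^-,q_i^+]$, and (S14) follows.

The mean depleted fraction just after $t_i$ exceeds this mean release by at most $e^{-\Omega_dT_0}\le\xi/4$. Lemma 5 with $\varepsilon=\xi/4$ now gives (10) at the spike times of island $k$, with $y_0=r_k$ and $\Delta=\xi/2$.

Finally, for identical islands we can take every $a_k=1$. Then $\xi$, $P$ and the bound on $\Omega_G$ do not depend on $\ell$. Step 3 can be met with $d=0$ by taking $\ell$ large. This proves Theorem 2(b). Together with Theorem 3(a), it also proves the Corollary. ∎
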